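\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\SK}{\mathcal{S}_{KKT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Without Multiplier Calmness, Half of the Starting Points Are Slow:\\ A Rate Dichotomy for the Proximal Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

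\begin{document}
\maketitle

\begin{abstract}
The proximal augmented Lagrangian method (PALM) for non-convex conic programs is known to converge Q-linearly under the second-order sufficient condition and calmness of the multiplier mapping. We keep the first hypothesis, drop the second, and ask how many runs remain fast and how slow the others are. For large bounded penalties, we prove that each local run either converges Q-linearly or has error ratios tending to one. For nonlinear semidefinite and second-order cone programs, a run of the second kind has multiplier errors of order at least $k^{-1/2}$ and non-summable primal errors. If calmness fails, such runs issue from an open set of starting points whose lower density is at least $1/2$ at every nearby KKT pair with a multiplier in the relative interior of the multiplier set. Calmness is therefore necessary even for non-uniform linear convergence from a dense set of starting points. This converse holds whenever the normal cone at the solution is amenable, and it can fail otherwise. The exponent $1/2$ is optimal, and so is the density $1/2$ within the amenable class. All results also apply to the classical augmented Lagrangian method.

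\vskip 12pt\noindent\textbf{Key words}: proximal augmented Lagrangian method, calmness, second-order sufficient condition, conic programming, sublinear convergence, amenable cone.

\vskip 12pt\noindent\textbf{MSC 2020}: 90C30, 90C22, 49J53, 65K05
\end{abstract}

\section{Introduction}

We study the conic program
\begin{equation}\label{P}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x)\in K .
\end{equation}
Here $X$ and $H$ are Euclidean spaces, $f:X\to\R$ and $g:X\to H$ are of class $\mathcal C^2$, and $K\subset H$ is closed, convex, and $\mathcal C^2$-cone reducible at the point of interest. For a penalty $c>0$, the augmented Lagrangian is
\begin{equation}\label{AL}
\cL(x,\lambda,c):=\min_{y\in K}\Big\{f(x)+\ip{\lambda}{g(x)-y}+\frac c2\|g(x)-y\|^2\Big\}.
\end{equation}
A step of Rockafellar's proximal augmented Lagrangian method (PALM) \cite{R76} computes an approximate stationary point $x^{k+1}$ of
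\begin{equation}\label{sub}
\min_{x\in X}\ \cL(x,\lambda^k,c_k)+\frac1{2c_k}\|x-x^k\|^2
\end{equation}
and then sets
\begin{equation}\label{upd}
\lambda^{k+1}=\lambda^k+c_k\big[g(x^{k+1})-\Pi_K\big(g(x^{k+1})+c_k^{-1}\lambda^k\big)\big].
\end{equation}
Without the proximal term, this is the classical augmented Lagrangian method (ALM).

The local theory of these methods has developed by weakening the conditions for a linear rate. For nonlinear programs, Fern\'andez and Solodov \cite{FS} showed that the second-order sufficient condition (SOSC) is enough for ALM, and Izmailov and Solodov \cite{IS} did the same for PALM. For non-polyhedral $K$, the results of Sun, Sun and Zhang \cite{SSZ} and of Kanzow and Steck \cite{KS} require a unique multiplier. Nonunique multipliers were treated by Hang, Mordukhovich and Sarabi \cite{HMS}, Wang and Ding \cite{WD}, and Hang and Sarabi \cite{HS}, who supplement SOSC by a calmness condition. Zhang and Zhang \cite{ZZ} then proved that PALM converges Q-linearly under SOSC and calmness of the multiplier mapping $M_{\bar x}$. Calmness is automatic for polyhedral $K$, but it can fail for a single second-order cone \cite{HMS}.

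This leaves open what a user loses when calmness fails. A linear rate that is \emph{common} to all nearby starting points is known to force an error bound in many settings; see Luke, Teboulle and Thao \cite{LTT}. Such a statement does not produce a single sublinear run. Each run might converge linearly with its own ratio, or the slow runs might form a null set. We therefore ask:
\begin{quote}
\emph{If the multiplier mapping is not calm, from how many starting points does PALM lose its linear rate, and how much speed does it lose?}
\end{quote}

Call $K$ \emph{standard} if it is a finite product of polyhedral sets, second-order cones and semidefinite cones. Let $e_k$ be the distance from $(x^k,\lambda^k)$ to its limit. Under SOSC, and for large bounded penalties, we obtain the following answers.
\begin{enumerate}
\item Each run is either \emph{fast}, meaning Q-linear, or \emph{slow}, meaning that $e_{k+1}/e_k\to1$ (Theorem~\ref{T1}).
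\item For standard $K$, a slow run satisfies $\dist(\lambda^k,\Lambda)\ge\gamma k^{-1/2}$ for all large $k$, where $\Lambda$ is the multiplier set and $\gamma>0$. Moreover, $\sum_k\|x^k-\bar x\|=\infty$ (Theorem~\ref{T2}). For instance, $e_k$ is never of exact order $1/k$ or $\exp(-\sqrt k)$.
\item For standard $K$, and more generally when $\cN_K(g(\bar x))$ is amenable, failure of calmness makes asymptotically at least half of the starting points slow around $(\bar x,\lambda^*)$, for each nearby $\lambda^*\in\ri\Lambda$ (Theorem~\ref{T3}). This is a converse to the Q-linear convergence theorem of \cite{ZZ}.
\end{enumerate}
We assume no convexity, constraint qualification, strict complementarity or bound on the singularity degree. Three examples show that the exponent and the density are optimal and that amenability cannot be omitted.

The closest results that we know concern convex problems and other algorithms. Ochiai, Sekiguchi and Waki \cite{OSW} computed rates of alternating projections for particular affine spaces that touch the semidefinite cone. Jiang \cite{J} found a semidefinite program on which the primal-dual hybrid gradient method is sublinear from an open set of starting points and Q-linear from some others. Kang and Yang \cite{KY} studied the cone of directions along which an ADMM step vanishes to first order, and built on it a limiting model of slow convergence. An analogous cone is central below, where we show that it traps the actual iterates. Slow--fast alternatives with an open set of slow solutions are also known for semilinear parabolic equations, by work of Ghisi, Gobbino and Haraux \cite{GGH}. There the slow directions form the kernel of a self-adjoint operator. In our setting they form a cone, and the iteration may be nonsmooth and multivalued.

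Section 2 collects the variational estimates. Section 3 derives an almost monotone angle along each run and proves the three theorems from it. Section 4 contains closing comments.

\section{Notations and preliminaries}

Products of Euclidean spaces carry the Euclidean norm, and $B_\varepsilon(z)$ is a closed ball. For a closed convex set $S$, we write $\Pi_S$, $\cT_S$, $\cN_S$ and $\ri S$ for the projection, tangent cone, normal cone and relative interior. The polar of a cone $S$ is $S^\circ$. The derivative of a map $g$ is $\cJ g$, and $\nabla g$ is its adjoint.

\begin{definition}[\cite{BS}]
A closed convex set $S\subset H$ is \emph{$\mathcal C^2$-cone reducible} at $y_0\in S$ if it coincides near $y_0$ with $\Theta^{-1}(R)$, where $R$ is a pointed closed convex cone in a Euclidean space and $\Theta$ is a $\mathcal C^2$ map with $\Theta(y_0)=0$ and $\cJ\Theta(y_0)$ surjective.
\end{definition}

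\begin{definition}[\cite{L}]
A closed convex cone $S$ is \emph{amenable} if each face $F$ of $S$ admits a constant $\kappa_F$ such that $\dist(h,F)\le\kappa_F\dist(h,S)$ for all $h\in\spn F$.
\end{definition}

Every closed convex cone is reducible at the origin, with $\Theta$ the projection along its lineality space. A standard set is reducible at all of its points \cite{BS,Sh}. Each of its normal cones is an injective linear image of a standard cone, and is therefore reducible at all of its points and amenable \cite{L}.

\subsection{Optimality conditions}

Let $L(x,\lambda):=f(x)+\ip\lambda{g(x)}$. For $w=(a,b)\in X\times H$, put
\[
\SK(w):=\{(x,\lambda)\mid \nabla_xL(x,\lambda)=a,\ \lambda\in\cN_K(g(x)+b)\}.
\]
The KKT points are the elements of $\SK(0)$. They are also the zeros of the locally Lipschitz residual
\[
r(x,\lambda):=\|\nabla_xL(x,\lambda)\|+\|g(x)-\Pi_K(g(x)+\lambda)\|.
\]
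If $z=(x,\lambda)\in\SK(w)$, then $g(x)+b=\Pi_K(g(x)+b+\lambda)$, so
\begin{equation}\label{rw}
r(z)\le\|a\|+2\|b\|\le3\|w\|.
\end{equation}

\noindent\textbf{Standing assumptions.} The pair $\bar z=(\bar x,\bar\lambda)$ is a KKT point, $K$ is $\mathcal C^2$-cone reducible at $\bar y:=g(\bar x)$, and SOSC holds at $\bar z$.

\medskip
We use SOSC in its reduced form. Let $(\Theta,R)$ be a reduction of $K$ at $\bar y$. For $y\in K$ near $\bar y$, the map $\nabla\Theta(y)$ is injective and
\begin{equation}\label{normal}
\cN_K(y)=\{\nabla\Theta(y)\eta\mid\eta\in R^\circ,\ \ip\eta{\Theta(y)}=0\}.
\end{equation}
Write $\bar\lambda=\nabla\Theta(\bar y)\bar\eta$ and $\Upsilon(v):=\ip{\bar\eta}{\Theta''(\bar y)(v,v)}$. On critical directions, $-\Upsilon$ is the usual sigma term \cite[Section 3.4.4]{BS}. Thus the SOSC of \cite{ZZ} reads
\begin{equation}\label{SOSC}
\ip{\nabla^2_{xx}L(\bar z)d}{d}+\Upsilon(\cJ g(\bar x)d)>0\quad\text{whenever } d\ne0,\ \ \cJ g(\bar x)d\in\cT_K(\bar y)\cap\bar\lambda^\perp .
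\end{equation}

Throughout the paper,
\[
N:=\cN_K(\bar y),\qquad A:=\nabla g(\bar x),\qquad\Lambda:=\{\mu\in N\mid\nabla_xL(\bar x,\mu)=0\},\qquad Z:=\{\bar x\}\times\Lambda .
\]
The set $Z$ is the zero set of
\[
\psi(x,\lambda):=\|x-\bar x\|+\dist(\lambda,N)+\|\nabla_xL(\bar x,\lambda)\| .
\]
In the next estimate, it is essential that $\mu$ need not be a multiplier.

\begin{proposition}\label{Pkey}
There are $\delta,\kappa,\rho>0$ with the following property. Let $w=(a,b)$ with $\|b\|\le2\delta$, let $z=(x,\lambda)\in\SK(w)\cap B_{2\delta}(\bar z)$, and let $\zeta=(\bar x,\mu)$ with $\mu\in N\cap B_{2\delta}(\bar\lambda)$. Put $d:=x-\bar x$, $y:=g(x)+b$ and $v:=y-\bar y$. Then
\begin{gather}
\dist(\lambda,N)\le\rho\|v\|,\qquad\psi(z)\le\rho(\|d\|+\|w\|),\label{k1}\\
\ip w{z-\zeta}-\ip{\nabla_xL(\zeta)}d\ \ge\ \kappa\|d\|^2-\rho\|b\|^2 .\label{k2}
\end{gather}
\end{proposition}

\begin{proof}
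The order symbols refer to $(z,b,\mu)\to(\bar z,0,\bar\lambda)$. By \eqref{normal},
\[
\lambda=\nabla\Theta(y)\eta,\qquad\mu=\nabla\Theta(\bar y)\xi,\qquad\eta,\xi\in R^\circ,\qquad\ip\eta{\Theta(y)}=0,
\]
and $\eta,\xi\to\bar\eta$. The vector
\begin{equation}\label{lprime}
\lambda':=\nabla\Theta(\bar y)\eta\in N\quad\text{satisfies}\quad\|\lambda-\lambda'\|=O(\|v\|).
\end{equation}
Since $\|v\|=O(\|d\|+\|b\|)$ and $\nabla_xL(\bar x,\lambda)=a+O(\|d\|)$, this proves \eqref{k1}.

Substituting $b=v-g(x)+g(\bar x)$, we write the left side of \eqref{k2} as
\[
\ip{\nabla f(x)-\nabla f(\bar x)}d+\ip\lambda{\cJ g(x)d-g(x)+g(\bar x)}+\ip\mu{g(x)-g(\bar x)-\cJ g(\bar x)d}+\ip{\lambda-\mu}v .
\]
The first three terms add up to $\ip{\nabla^2_{xx}L(\bar z)d}d+o(\|d\|^2)$. Taylor expansions of $\Theta$ at $y$ and at $\bar y$ give
\begin{equation}\label{taylor}
\ip\lambda v=\tfrac12\Upsilon(v)+o(\|v\|^2),\qquad-\ip\mu v=-\ip\xi{\Theta(y)}+\tfrac12\Upsilon(v)+o(\|v\|^2).
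\end{equation}
Hence
\begin{equation}\label{expand}
\ip w{z-\zeta}-\ip{\nabla_xL(\zeta)}d=\ip{\nabla^2_{xx}L(\bar z)d}d+\Upsilon(v)-\ip\xi{\Theta(y)}+o(\|d\|^2+\|v\|^2),
\end{equation}
where $-\ip\xi{\Theta(y)}\ge0$.

Suppose that for each $j$ some data violate \eqref{k2} with $\delta=\kappa=1/j$ and $\rho=j$. By \eqref{expand}, the left side of \eqref{k2} is bounded below by a fixed negative multiple of $\|d_j\|^2+\|b_j\|^2$. It follows that $d_j\ne0$ for large $j$ and that $b_j=o(\|d_j\|)$. Along a subsequence, $d_j/\|d_j\|$ tends to a unit vector $d_*$, and $v_j/\|d_j\|\to\cJ g(\bar x)d_*\in\cT_K(\bar y)$. The first relation in \eqref{taylor} gives $\ip{\bar\lambda}{\cJ g(\bar x)d_*}=0$. Dividing \eqref{expand} by $\|d_j\|^2$ and passing to the limit contradicts \eqref{SOSC}.
\end{proof}

We fix these constants. We take $\delta$ so small that, on the stated neighborhoods, \eqref{lprime} holds uniformly and the remainder in \eqref{expand} is at most $\|d\|^2+\|v\|^2$ in absolute value.

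\subsection{Calmness of the multiplier mapping}

The multiplier mapping is $M_{\bar x}(a,b):=\{\lambda\mid(\bar x,\lambda)\in\SK(a,-b)\}$. We call it \emph{calm} if it is calm at the origin for $\bar\lambda$. This means that $\dist(\lambda,\Lambda)\le\tau\|(a,b)\|$ for some $\tau$, all small $(a,b)$ and all $\lambda\in M_{\bar x}(a,b)$ near $\bar\lambda$.

For $\lambda\in\Lambda$, define the cone of \emph{stalling directions}
\[
D(\lambda):=\cT_N(\lambda)\cap\ker A\ \supset\ \cT_\Lambda(\lambda).
\]
Let $V:=\spn(\Lambda-\Lambda)$. A normal to $N$ at a point of $\ri\Lambda$ is orthogonal to $V$, so it is normal to $N$ at every point of $\Lambda$. Consequently $\cT_N(\lambda^*)$ is the same cone for all $\lambda^*\in\ri\Lambda$, and it contains $V$. Thus
\[
D(\lambda^*)=V+D_0,\qquad\text{where } D_0:=D(\lambda^*)\cap V^\perp\quad(\lambda^*\in\ri\Lambda).
\]

\begin{proposition}\label{Pcalm}
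\begin{enumerate}
\item[(a)] $M_{\bar x}$ is calm if and only if $\dist(\lambda,\Lambda)=O(\psi(\bar x,\lambda))$ for $\lambda$ near $\bar\lambda$.
\item[(b)] Suppose that $N$ is amenable or that $\bar\lambda\in\ri\Lambda$. If $M_{\bar x}$ is not calm, then $D_0\ne\{0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The error bound implies calmness by \eqref{k1}. For the converse, apply calmness to $\Pi_N(\lambda)\in M_{\bar x}(a,0)$, where $a=\nabla_xL(\bar x,\Pi_N(\lambda))$ has norm at most $(1+\|A\|)\psi(\bar x,\lambda)$.

(b) Assume that $D_0=\{0\}$, and take $\lambda^*\in\ri\Lambda$. The function $h\mapsto\dist(h,\cT_N(\lambda^*))+\|Ah\|$ is continuous, positively homogeneous, invariant under translations by $V$, and positive on $V^\perp\setminus\{0\}$. It therefore dominates a positive multiple of $\dist(h,V)$. Since $N\subset\lambda^*+\cT_N(\lambda^*)$, we get
\begin{equation}\label{aff}
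\dist(\lambda,\lambda^*+V)=O(\psi(\bar x,\lambda)).
\end{equation}
If $\bar\lambda\in\ri\Lambda$, the left side equals $\dist(\lambda,\Lambda)$ near $\bar\lambda$, and (a) gives calmness.

Now let $N$ be amenable, and let $F$ be the face of $N$ with $\lambda^*\in\ri F$. Then $\Lambda\subset F$, so $\lambda^*+V\subset\spn F$. Projecting $\lambda$ onto $\spn F$ and using \eqref{aff} and amenability, we obtain $\dist(\lambda,F)=O(\psi(\bar x,\lambda))$. The affine space $\lambda^*+\ker A$ meets $\ri F$, and its intersection with $F$ is $\Lambda$. For a polyhedron that meets the relative interior of a closed convex set, the distance to the intersection is bounded, on bounded sets, by a multiple of the sum of the two distances \cite[Corollary 3]{BBL}. Hence $\dist(\lambda,\Lambda)=O(\psi(\bar x,\lambda))$, and $M_{\bar x}$ is calm.
\end{proof}

\subsection{Estimates along and across the stalling directions}

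Let $P\subset\Lambda$ be a nonempty compact set on which $\cT_N(\cdot)$ is constant. We will use singletons and compact subsets of $\ri\Lambda$. Write $D$ for the common value of $D(\cdot)$ on $P$. From now on we identify $h\in H$ with $(0,h)\in X\times H$. For $t>0$, set
\[
\omega(t):=\max\{t^{-1}\dist(\lambda+th,N)\mid\lambda\in P,\ h\in D,\ \|h\|\le1\},
\]
and let $\omega(0):=0$. By convexity, each quotient decreases to $\dist(h,\cT_N(\lambda))=0$ as $t\downarrow0$. So $\omega$ is nondecreasing, and Dini's theorem gives $\omega(t)\to0$ as $t\downarrow0$.

For $\hat z\in\{\bar x\}\times P$ and $u=(d,h)$, we have $\psi(\hat z+u)\ge\|d\|+\dist(h,\cT_N(\hat\lambda))+\|Ah\|$, where $\hat z=(\bar x,\hat\lambda)$. The right side is continuous and positively homogeneous in $u$, and it vanishes only on $D$. By compactness, for each $\alpha\in(0,1)$ there is $m(\alpha)>0$, independent of $\hat\lambda\in P$, such that
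\begin{equation}\label{across}
\psi(\hat z+u)\ge m(\alpha)\|u\|\quad\text{whenever}\quad\|\Pi_D(u)\|\le\alpha\|u\|.
\end{equation}

\begin{proposition}\label{Pred}
Let $P=\{\hat\lambda\}$, and let $N$ be $\mathcal C^2$-cone reducible at $\hat\lambda$. There is $\ell_N>0$ such that $\omega(t)\le\ell_Nt$ for small $t$, and
\begin{equation}\label{semi}
\ip n{\mu-\hat\lambda}\le\ell_N\|n\|\,\|\mu-\hat\lambda\|^2\quad\text{for all }\mu\in N\text{ near }\hat\lambda\text{ and }n\in\cN_N(\mu).
\end{equation}
\end{proposition}

\begin{proof}
Let $(\Xi,R')$ be a reduction of $N$ at $\hat\lambda$. If $h\in\cT_N(\hat\lambda)$ and $\|h\|\le1$, then $\cJ\Xi(\hat\lambda)h\in R'$, so $\dist(\Xi(\hat\lambda+th),R')=O(t^2)$ uniformly in $h$. A submersion is metrically regular, whence $\dist(\hat\lambda+th,N)=O(t^2)$. As in \eqref{normal}, we have $n=\nabla\Xi(\mu)\eta$ with $\ip\eta{\Xi(\mu)}=0$ and $\|\eta\|=O(\|n\|)$. Therefore
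\[
\ip n{\mu-\hat\lambda}=\ip\eta{\cJ\Xi(\mu)(\mu-\hat\lambda)-\Xi(\mu)+\Xi(\hat\lambda)}=O(\|n\|\,\|\mu-\hat\lambda\|^2).\qedhere
\]
\end{proof}

\section{Local convergence analysis for PALM without calmness}

Our lower bounds should hold however the subproblems are solved, so we use generous acceptance rules. The constants $\bar c$ and $\varepsilon_0\in(0,\delta]$ are fixed in Propositions \ref{Pfejer} and \ref{Pexist}.

\medskip\noindent\textbf{Algorithm 3.1 (PALM).} Choose $z^0=(x^0,\lambda^0)\in B_{\varepsilon_0}(\bar z)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $c_k\ge\bar c$.
\item Find $z^{k+1}=(x^{k+1},\lambda^{k+1})$ satisfying \eqref{upd} such that $\Delta_k:=\|z^{k+1}-z^k\|$ and $p^k:=\nabla_x\cL(x^{k+1},\lambda^k,c_k)+c_k^{-1}(x^{k+1}-x^k)$ obey
\begin{equation}\label{accept}
c_k\|p^k\|\le r(z^k)+\Delta_k\qquad\text{and}\qquad\Delta_k\le\delta .
\end{equation}
\end{enumerate}

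A \emph{run} is any infinite sequence generated in this way. The algorithm of \cite{ZZ} requires $\|p^k\|=o(r(z^k))$ and $\Delta_k=O(r(z^k))$. For bounded penalties, these conditions imply \eqref{accept} near $\bar z$. The term $\Delta_k$ in \eqref{accept} absorbs the gradient of the proximal term, so the corresponding inexact ALM is covered as well.

Our first step is a Fej\'er inequality. The idea of absorbing a term $-\rho\|w\|^2$ by a large step size comes from the theory of nonmonotone proximal point methods \cite{Pe,ELP}.

\begin{proposition}\label{Pfejer}
There are $\bar c\ge\max\{1,2\rho\}$ and $\nu,\beta>0$ such that each step of Algorithm 3.1 satisfies
\begin{equation}\label{M}
\|z^{k+1}-\zeta\|^2+\tfrac12\Delta_k^2+\nu c_k\psi(z^{k+1})^2\le\|z^k-\zeta\|^2+\beta c_k\psi(\zeta)^2
\end{equation}
for all $\zeta=(\bar x,\mu)$ with $\mu\in N\cap B_{2\delta}(\bar\lambda)$. Along a run, $\|z^k-\bar z\|$ is nonincreasing and $z^k$ converges to some $\hat z=(\bar x,\hat\lambda)\in Z$. The errors $e_k:=\|z^k-\hat z\|$ are nonincreasing, and $e_k\le2\dist(z^k,Z)$.
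\end{proposition}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $r$ on $B_{2\delta}(\bar z)$, and put
\[
\ell_1:=2\ell+5,\qquad\ell_2:=(\kappa+2/\kappa+2\rho)\ell_1^2,\qquad\bar c:=\max\{6,\,2\rho,\,\ell_1,\,2\ell_2\}.
\]
Suppose that $z^k\in B_\delta(\bar z)$, so that $z^{k+1}\in B_{2\delta}(\bar z)$. Since $\nabla_x\cL(x^{k+1},\lambda^k,c_k)=\nabla_xL(z^{k+1})$, the update \eqref{upd} gives
\[
z^{k+1}\in\SK(w^k),\qquad w^k:=(p^k,0)+c_k^{-1}(z^k-z^{k+1}).
\]
By \eqref{accept} and \eqref{rw}, $c_k\|w^k\|\le r(z^k)+2\Delta_k\le3\|w^k\|+(\ell+2)\Delta_k$. As $c_k\ge6$, this yields
\begin{equation}\label{wp}
c_k\|w^k\|\le\ell_1\Delta_k,\qquad c_k\|p^k\|\le\ell_1\Delta_k .
\end{equation}
In particular $\|w^k\|\le\Delta_k\le\delta$, so Proposition \ref{Pkey} applies. With $d=x^{k+1}-\bar x$, we have the identity
\begin{equation}\label{ident}
\|z^k-\zeta\|^2-\|z^{k+1}-\zeta\|^2-\Delta_k^2=2c_k\ip{w^k}{z^{k+1}-\zeta}-2c_k\ip{p^k}d .
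\end{equation}
Note that $\psi(\zeta)=\|\nabla_xL(\zeta)\|$. By \eqref{k2} and Young's inequality, the right side of \eqref{ident} is at least
\[
c_k\Big[\kappa\|d\|^2-\frac2\kappa\big(\psi(\zeta)^2+\|p^k\|^2\big)-2\rho\|w^k\|^2\Big].
\]
By \eqref{k1}, $\|d\|^2\ge\psi(z^{k+1})^2/(2\rho^2)-\|w^k\|^2$. By \eqref{wp}, all terms in $w^k$ and $p^k$ together cost at most $\ell_2\Delta_k^2/c_k\le\Delta_k^2/2$. This proves \eqref{M} with $\nu=\kappa/(2\rho^2)$ and $\beta=2/\kappa$.

The choice $\zeta=\bar z$ shows by induction that $\|z^k-\bar z\|$ is nonincreasing, and that $\psi(z^k)\to0$. So a cluster point $\hat z$ lies in $Z$, and the choice $\zeta=\hat z$ gives $e_k\downarrow0$. Finally, $\zeta=\Pi_Z(z^k)\in B_\delta(\bar z)$ gives $\|\hat z-\zeta\|\le\|z^k-\zeta\|$, hence $e_k\le2\dist(z^k,Z)$.
\end{proof}

Next we check that runs exist; compare \cite[Proposition 3.1]{ZZ}.

\begin{proposition}\label{Pexist}
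There is $\varepsilon_0\in(0,\delta]$ such that, for all $z^k\in B_{\varepsilon_0}(\bar z)$ and $c_k\ge\bar c$, some local minimizer of \eqref{sub} satisfies \eqref{accept}.
\end{proposition}

\begin{proof}
For $x$ near $\bar x$, let $\lambda$ be the update \eqref{upd} of $\bar\lambda$ at $x$ with penalty $\rho$. Apply \eqref{k2} with $\mu=\bar\lambda$ and $b=(\bar\lambda-\lambda)/\rho$. The terms in $b$ cancel, and we get $\ip{\nabla_x\cL(x,\bar\lambda,\rho)}{x-\bar x}\ge0$. Hence $\cL(\cdot,\bar\lambda,\rho)\ge\cL(\bar x,\bar\lambda,\rho)=f(\bar x)$ on some ball $B_{\varepsilon_1}(\bar x)$.

Let $x^{k+1}$ minimize the objective of \eqref{sub} over this ball, and put $h=(\lambda^{k+1}-\lambda^k)/c_k$. From \eqref{AL} and $c_k\ge2\rho$,
\[
\cL(x^{k+1},\lambda^k,c_k)\ge f(\bar x)+\ip{\lambda^k-\bar\lambda}h+\frac{c_k}4\|h\|^2,\qquad\cL(\bar x,\lambda^k,c_k)\le f(\bar x).
\]
Comparing the objective values at $x^{k+1}$ and $\bar x$ gives
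\[
\|x^{k+1}-x^k\|^2+\tfrac12\|\lambda^{k+1}-\lambda^k\|^2\le\|x^k-\bar x\|^2+2\|\lambda^k-\bar\lambda\|\,\|\lambda^{k+1}-\lambda^k\|.
\]
Thus $\Delta_k\le4\|z^k-\bar z\|$. With $\varepsilon_0:=\min\{\delta,\varepsilon_1\}/6$, we have $\Delta_k\le\delta$, and $x^{k+1}$ is interior to the ball, so $p^k=0$.
\end{proof}

For a run with limit $\hat z$, put $D=D(\hat\lambda)$ and
\[
u^k:=z^k-\hat z,\qquad s_k:=\frac{\|\Pi_D(u^k)\|}{e_k}\in[0,1],\qquad q_k:=\frac{e_{k+1}}{e_k},\qquad\Sigma_k:=\sum_{i=0}^kc_i,
\]
with $s_k=q_k=0$ if $e_k=0$. When it is positive, $s_k$ is the cosine of the angle between the error and the stalling directions. The next proposition is the core of the paper. It shows that near the limit an acute angle cannot open up again, and must in fact close. Let $\beta_1:=\beta\|A\|^2+2$.

\begin{proposition}\label{Ptrap}
Let $P$ and $\omega$ be as in Section 2.3, and let $\theta\in(0,1)$. There is $\epsilon_\theta>0$ with the following property. Suppose that a run with $\hat\lambda\in P$ and an index $j$ satisfy
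\begin{equation}\label{entry}
s_j\ge\theta,\qquad e_j\le\theta\delta,\qquad\sup_{k\ge j}c_k\,\omega(e_k/\theta)^2\le\epsilon_\theta,\qquad c_k\,\omega(e_k/\theta)^2\to0 .
\end{equation}
Then $e_k>0$ for all $k$, $s_k\to1$, $q_k\to1$, and
\begin{equation}\label{lower}
\Sigma_k\,\omega(3e_k)^2\ge\frac1{8\beta_1}\quad\text{for all large }k .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: comparison with points of $D$.} Let $h\in D$ be a unit vector and $0<t\le\delta$. Write $\mu:=\Pi_N(\hat\lambda+th)=\hat\lambda+th+\pi$. Then $\mu\in B_{2\delta}(\bar\lambda)$, $\|\pi\|\le t\omega(t)$ and $\psi(\bar x,\mu)=\|A\pi\|$. Insert this $\mu$ in \eqref{M}, expand the squares in $\pi$, and use $2\ip{u^{k+1}-u^k}\pi\le\frac12\Delta_k^2+2\|\pi\|^2$. For every $k$ we obtain
\begin{equation}\label{Mcone}
\|u^{k+1}-th\|^2+\nu c_k\psi(z^{k+1})^2\le\|u^k-th\|^2+\beta_1c_kt^2\omega(t)^2 .
\end{equation}

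\emph{Step 2: the angle inequality.} Let $k\ge j$ and $s_k\ge\theta$. Choose
\[
h=\frac{\Pi_D(u^k)}{\|\Pi_D(u^k)\|},\qquad t=\frac{e_k}{s_k}\le\frac{e_k}\theta\le\delta .
\]
Then $\ip{u^k}h=e_ks_k$, $\ip{u^{k+1}}h\le e_{k+1}s_{k+1}$ and $e_{k+1}=tq_ks_k$. Hence
\[
\|u^k-th\|^2=t^2(1-s_k^2),\qquad\|u^{k+1}-th\|^2\ge t^2\big[1-s_{k+1}^2+(s_{k+1}-q_ks_k)^2\big].
\]
Put $E_k:=\beta_1c_k\omega(e_k/\theta)^2$. Dividing \eqref{Mcone} by $t^2$ gives
\begin{equation}\label{angle}
s_{k+1}^2-s_k^2\ \ge\ (s_{k+1}-q_ks_k)^2+\nu c_ks_k^2\,\frac{\psi(z^{k+1})^2}{e_k^2}-E_k .
\end{equation}

\emph{Step 3: trapping.} For $\alpha\in(0,1)$, let $G(\alpha):=\nu\theta^4m(\alpha)^2/32$, and define $\epsilon_\theta:=\beta_1^{-1}\min\{\theta^2/2,G(\theta)\}$. Let again $k\ge j$ and $s_k\ge\theta$. Expanding the square in \eqref{angle} yields $2q_ks_ks_{k+1}\ge s_k^2-E_k\ge s_k^2/2$. So $q_k\ge\theta/4$, and in particular $e_{k+1}>0$. If $s_{k+1}\le\alpha$, then \eqref{across} gives $\psi(z^{k+1})\ge m(\alpha)q_ke_k$, and the second term on the right of \eqref{angle} is at least $2G(\alpha)$. Therefore
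\begin{equation}\label{alt}
E_k\le G(\alpha)\quad\Longrightarrow\quad s_{k+1}>\alpha\ \text{ or }\ s_{k+1}^2\ge s_k^2+G(\alpha).
\end{equation}
With $\alpha=\theta$, induction shows that $s_k\ge\theta$ and $e_k>0$ for all $k\ge j$. For any $\alpha<1$, the premise of \eqref{alt} holds for all large $k$. Thus $s_k$ exceeds $\alpha$ after finitely many further steps and then stays above $\alpha$. So $s_k\to1$. Now \eqref{angle} gives $s_{k+1}-q_ks_k\to0$, that is, $q_k\to1$.

\emph{Step 4: the time needed to halve the error.} For large $k$, let $i<k$ be the last index with $e_i\ge2e_k$. Then $i\to\infty$ as $k\to\infty$. So for large $k$ we have $e_i<2e_k/q_i\le3e_k$ and $s_i^2\ge15/16$. Take $th=\Pi_D(u^i)$, so that $0.96\,e_i\le t\le e_i$ and $\|u^i-th\|^2\le e_i^2/16$. Summing \eqref{Mcone} from $i$ to $k-1$ gives
\[
\tfrac3{16}e_i^2\le(t-e_k)^2\le\|u^k-th\|^2\le\tfrac1{16}e_i^2+\beta_1\Sigma_k\,e_i^2\,\omega(3e_k)^2,
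\]
which is \eqref{lower}.
\end{proof}

\begin{theorem}[Dichotomy]\label{T1}
A run with bounded penalties has exactly one of the following properties.
\begin{enumerate}
\item[(F)] It is \emph{fast}: $s_k\to0$ and, for all large $k$,
\begin{equation}\label{fast}
e_{k+1}\le(1+\hat\nu c_k)^{-1/2}e_k,
\end{equation}
where $\hat\nu>0$ depends on the run only through $\hat\lambda$.
\item[(S)] It is \emph{slow}: $e_k>0$ for all $k$, $s_k\to1$, $e_{k+1}/e_k\to1$, and \eqref{lower} holds with $P=\{\hat\lambda\}$.
\end{enumerate}
If $D(\hat\lambda)=\cT_\Lambda(\hat\lambda)$, the run is fast.
\end{theorem}

\begin{proof}
Take $P=\{\hat\lambda\}$. If $\limsup s_k>\theta>0$, then \eqref{entry} holds for a suitable large $j$, and Proposition~\ref{Ptrap} gives (S). Otherwise $s_k\to0$. Then \eqref{across} gives $\psi(z^{k+1})\ge m(1/2)e_{k+1}$ for large $k$, and \eqref{M} with $\zeta=\hat z$ gives \eqref{fast} with $\hat\nu=\nu m(1/2)^2$.

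For the last assertion we use the fact that proximal iterates approach their limit along normal directions, observed by Rockafellar \cite{R21} in the monotone case. For $\zeta\in Z$ near $\hat z$, \eqref{M} implies $\|\hat z-\zeta\|\le\|z^k-\zeta\|$, that is, $2\ip{u^k}{\zeta-\hat z}\le e_k^2$. In a slow run, a cluster point of $u^k/e_k$ is therefore a unit vector in $D(\hat\lambda)\cap\cT_\Lambda(\hat\lambda)^\circ$. There is no such vector if $D(\hat\lambda)=\cT_\Lambda(\hat\lambda)$.
\end{proof}

The next theorem measures the gap between the two alternatives. Its hypothesis holds for every standard $K$.

\begin{theorem}[Rate gap]\label{T2}
Consider a run such that $N$ is $\mathcal C^2$-cone reducible at the limit $\hat\lambda$.
\begin{enumerate}
\item[(a)] If $c_k\le\hat c$ for all $k$ and the run is slow, then
\[
\dist(\lambda^k,\Lambda)\ge\frac\gamma{\sqrt{\hat c\,k}}\quad\text{for all large }k,\qquad\text{and}\qquad\sum_k\|x^k-\bar x\|=\infty .
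\]
The constant $\gamma>0$ depends on the run only through $\hat\lambda$.
\item[(b)] For arbitrary penalties $c_k\ge\bar c$, either \eqref{fast} holds for all large $k$, or $\limsup_k\Sigma_ke_k^2>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{lower} and Proposition \ref{Pred}, for large $k$,
\begin{equation}\label{ek}
e_k^2\ge\frac1{72\beta_1\ell_N^2\,\hat c\,(k+1)} .
\end{equation}
Since $\|x^k-\bar x\|\le\dist(u^k,D)=o(e_k)$ and $e_k\le2\dist(z^k,Z)$, we eventually have $\dist(\lambda^k,\Lambda)\ge e_k/3$. This proves the first claim.

For the second, suppose that $\sum_k\|x^k-\bar x\|<\infty$, and put $\chi_k:=\|x^{k+1}-\bar x\|+\Delta_k$. Below, $C$ denotes constants that do not depend on the indices.

\emph{Step 1: $\sum_k\chi_k<\infty$.} Let $y^k:=g(x^{k+1})+(\lambda^k-\lambda^{k+1})/c_k$, so that $\lambda^{k+1}\in\cN_K(y^k)$. Put
\[
\tilde\lambda^k:=\lambda^k+c_k(g(x^{k+1})-\bar y)=\lambda^{k+1}+c_k(y^k-\bar y).
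\]
Monotonicity of $\cN_K$ gives $\ip{y^k-\bar y}{\lambda^{k+1}-\mu}\ge0$ for all $\mu\in N$. Hence
\begin{equation}\label{mono}
\dist(\tilde\lambda^k,N)^2\ge\dist(\lambda^{k+1},N)^2+\|\tilde\lambda^k-\lambda^{k+1}\|^2 .
\end{equation}
By \eqref{k1}, $\dist(\lambda^{k+1},N)\le\rho\|\tilde\lambda^k-\lambda^{k+1}\|$. So \eqref{mono} implies
\[
\dist(\lambda^{k+1},N)\le(1+\rho^{-2})^{-1/2}\big(\dist(\lambda^k,N)+\|\tilde\lambda^k-\lambda^k\|\big).
\]
The terms $\|\tilde\lambda^k-\lambda^k\|\le C\|x^{k+1}-\bar x\|$ are summable, hence so are the terms $\dist(\lambda^k,N)$. By \eqref{mono}, the terms $\|\tilde\lambda^k-\lambda^{k+1}\|$ are summable too. Thus $\sum_k\Delta_k<\infty$.

\emph{Step 2: $\sum_kk\chi_k^2<\infty$.} For an integer $J\ge1$, let $S_J:=\sum_{J<i\le2J}\chi_i$, and choose $i\in(J,2J]$ with $\chi_i\le S_J/J$. Let $\zeta:=(\bar x,\Pi_N(\lambda^{i+1}))$. By \eqref{k1} and \eqref{wp},
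\[
\|z^{i+1}-\zeta\|+\psi(\zeta)\le C\psi(z^{i+1})\le C\chi_i .
\]
Summing \eqref{M} from $i+1$ to $4J$ gives $\sum_{2J<k\le4J}\chi_k^2\le CJ\chi_i^2$. Hence $\sum_{2J<k\le4J}k\chi_k^2\le CS_J^2$. The sum of these bounds over $J=1,2,4,\dots$ is finite by Step 1.

\emph{Step 3: the decrease in one step.} Apply \eqref{expand} with $z=z^{k+1}$, $w=w^k$ and $\mu=\hat\lambda$. In the notation used there, $y=y^k$ and $\|d\|+\|v\|\le C\chi_k$. Choose $n\in H$ with $\cJ\Theta(\bar y)n=\Theta(y)$ and $\|n\|\le C\|v\|$. Since $N=\nabla\Theta(\bar y)R^\circ$ and $\Theta(y)\in R$, we have $n\in N^\circ$. The vector $\lambda'\in N$ of \eqref{lprime} satisfies $\ip n{\lambda'}=\ip{\Theta(y)}\eta=0$, so $n\in\cN_N(\lambda')$. Also $\|\lambda'-\hat\lambda\|\le e_k+C\chi_k\to0$. For large $k$, \eqref{semi} gives
\[
-\ip\xi{\Theta(y)}=\ip n{\lambda'-\hat\lambda}\le C\chi_k(e_k+\chi_k)^2 .
\]
Thus $\ip{w^k}{u^{k+1}}\le C(\chi_k^2+\chi_ke_k^2)$. By \eqref{ident} and \eqref{wp}, $e_k^2-e_{k+1}^2\le C(\chi_k^2+\chi_ke_k^2)$. Dividing by $e_k^2$ and using \eqref{ek}, we get
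\[
1-q_k^2\le C(k\chi_k^2+\chi_k).
\]
The right side is summable and every $q_k$ is positive, so $\prod_kq_k>0$. This contradicts $e_k\to0$.

(b) Suppose that $\Sigma_ke_k^2\to0$. By Proposition \ref{Pred}, $c_k\omega(e_k/\theta)^2\to0$ for every $\theta>0$, and \eqref{lower} fails. Proposition \ref{Ptrap} then forces $s_k\to0$, and \eqref{fast} follows as in Theorem \ref{T1}.
\end{proof}

For example, if $c_k=c_0\varrho^k$ with $\varrho>1$, part (b) says that a run is Q-superlinear or else satisfies $\limsup_ke_k^{1/k}\ge\varrho^{-1/2}$.

We now count the slow starting points. Fix $\hat c\ge\bar c$. Let $\Omega$ be the interior of the set of those $z^0\in B_{\varepsilon_0}(\bar z)$ from which \emph{every} run with penalties in $[\bar c,\hat c]$ is slow. Part (a) below is the conclusion of \cite{ZZ,HS}, restated for our acceptance rule. Part (b) is the converse.

\begin{theorem}[Necessity of calmness]\label{T3}
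Suppose that $N$ is amenable, as it is for standard $K$, or that $\bar\lambda\in\ri\Lambda$. Consider runs with penalties in $[\bar c,\hat c]$.
\begin{enumerate}
\item[(a)] If $M_{\bar x}$ is calm, every run that starts close enough to $\bar z$ is fast.
\item[(b)] If $M_{\bar x}$ is not calm, then for each $z^*=(\bar x,\lambda^*)$ with $\lambda^*\in\ri\Lambda$ and $\|z^*-\bar z\|<\varepsilon_0$,
\begin{equation}\label{density}
\liminf_{t\downarrow0}\frac{\vol(\Omega\cap B_t(z^*))}{\vol(B_t(z^*))}\ \ge\ \frac12 .
\end{equation}
The quotient tends to $1$ if $D_0$ contains a line.
\end{enumerate}
In particular, $M_{\bar x}$ is calm if and only if the starting points of R-linearly convergent runs are dense in some neighborhood of $\bar z$.
\end{theorem}

\begin{proof}
(a) By Propositions \ref{Pcalm}(a) and \ref{Pfejer}, $e_{k+1}\le2\dist(z^{k+1},Z)=O(\psi(z^{k+1}))$. So \eqref{M} with $\zeta=\hat z$ gives a Q-linear rate.

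(b) Proposition \ref{Pcalm}(b) gives $D_0\ne\{0\}$. For $\theta\in(0,1/2)$, consider the open cone
\[
\Gamma_\theta:=\{u\in X\times H\mid\|\Pi_{D_0}(u)\|>2\theta\|u\|\}.
\]
We claim that every run with $z^0\in z^*+\Gamma_\theta$ close enough to $z^*$ is slow.

Choose $t_0\in(0,\varepsilon_0-\|z^*-\bar z\|)$ such that $P:=\Lambda\cap B_{t_0}(\lambda^*)$ lies in $\ri\Lambda$. Let $\omega$ and $\epsilon_\theta$ correspond to this $P$. Then choose $t_1\in(0,t_0]$ with $2t_1\le\theta\delta$ and $\hat c\,\omega(2t_1/\theta)^2\le\epsilon_\theta$. Consider a run with $z^0\in z^*+\Gamma_\theta$ and $\|z^0-z^*\|<t_1$. By \eqref{M} with $\zeta=z^*$, we have $\|\hat z-z^*\|\le\|z^0-z^*\|$. Therefore $\hat\lambda\in P$ and $e_0\le2\|z^0-z^*\|\le2t_1$.

Let $h$ be the unit vector in the direction of $\Pi_{D_0}(z^0-z^*)$. It lies in $D(\hat\lambda)$ and is orthogonal to $\hat z-z^*\in V$. Hence
\[
\|\Pi_{D(\hat\lambda)}(u^0)\|\ge\ip h{z^0-\hat z}=\ip h{z^0-z^*}>2\theta\|z^0-z^*\|\ge\theta e_0 .
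\]
So \eqref{entry} holds with $j=0$. Proposition \ref{Ptrap} gives $s_k\to1$, and the claim follows from Theorem \ref{T1}.

The lower limit in \eqref{density} is thus at least the fraction of the unit ball that lies in $\Gamma_\theta$. As $\theta\downarrow0$, these cones increase to $X\times(H\setminus D_0^\circ)$, where the polar is taken in $H$. Since $D_0\ne\{0\}$, the cone $D_0^\circ$ lies in a half-space. If $D_0$ contains a line, $D_0^\circ$ lies in a hyperplane. This proves (b).

Finally, $\ri\Lambda$ is dense in $\Lambda$. If calmness fails, every neighborhood of $\bar z$ therefore meets the open set $\Omega$, and no slow run is R-linear. Together with (a) and Proposition \ref{Pexist}, this proves the last assertion.
\end{proof}

\begin{remark}
Suppose that the range of $\cJ g(\bar x)$ meets the relative interior of the critical cone $\cT_K(\bar y)\cap(\lambda^*)^\perp=\cN_N(\lambda^*)$. Each $h\in D(\lambda^*)$ defines a linear function that is nonpositive on this cone and vanishes at a relative interior point, so it vanishes on the whole cone. Then $D(\lambda^*)$ and $D_0$ are subspaces, and the density in Theorem \ref{T3}(b) equals one.
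\end{remark}

We close with three examples. In each of them $K=N^\circ$ is a cone, $g$ is linear, $\bar x=0$ and $\nabla^2f=I$. So the standing assumptions hold, and \eqref{upd} becomes $\lambda^{k+1}=\Pi_N(\lambda^k+c_kg(x^{k+1}))$.

\begin{example}[The gap is sharp]\label{E1}
Let $N$ be the rotated second-order cone $\mathcal Q:=\{\lambda\in\R^3\mid\lambda_1,\lambda_3\ge0,\ \lambda_2^2\le2\lambda_1\lambda_3\}$, and let
\[
X=\R^2,\qquad f(x)=\tfrac12\|x\|^2-x_1,\qquad g(x)=(x_1,0,x_2).
\]
Then $\nabla_xL(0,\lambda)=(\lambda_1-1,\lambda_3)$ and $\Lambda=\{(1,0,0)\}$. The points $(1,t,t^2/2)\in N$ show that calmness fails, by the same tangency as in \cite{HMS}. Here $D_0=\R(0,1,0)$, so the slow starting points have density one.

The inequality defining $\mathcal Q$ gives $\|z-\bar z\|^2=O(\psi(z))$ near $\bar z$. By \eqref{M}, $e_{k+1}^2+\nu'e_{k+1}^4\le e_k^2$ for some $\nu'>0$. Along a slow run this gives $e_{k+1}^{-2}-e_k^{-2}\ge\nu'q_k^2\to\nu'$. Together with \eqref{ek}, it shows that $e_k$ has exact order $k^{-1/2}$. Moreover, \eqref{M} gives $\sum_{i>k}\|x^i\|^2=O(1/k)$. The Cauchy--Schwarz inequality on dyadic blocks then yields $\sum_{i\le k}\|x^i\|=O(\log k)$. So the series in Theorem \ref{T2}(a) can diverge as slowly as the harmonic series.
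\end{example}

\begin{example}[The density $1/2$ is sharp]\label{E2}
Keep $f$ and $g$, and let $N:=\{\lambda\in\mathcal Q\mid\lambda_2\ge0\}$. This cone is amenable, being an intersection of amenable cones \cite{LRS}. Again $\Lambda=\{(1,0,0)\}$ and calmness fails, but now $D(\bar\lambda)=D_0=\R_+(0,1,0)$. Replacing the second coordinate of a point of $N$ by zero keeps it in $N$. Hence $\lambda_2^k\le0$ implies $\lambda_2^{k+1}=0$. So every run with bounded penalties and $\lambda_2^0\le0$ has $s_k\equiv0$ and is fast. By Theorem \ref{T3}, the density of $\Omega$ at $\bar z$ is exactly $1/2$.
\end{example}

\begin{example}[Amenability cannot be omitted]\label{E3}
Louren\c co, Roshchina and Saunderson \cite{LRS} constructed a closed convex cone $N\subset\R^4$ that is not amenable but is \emph{nice}, meaning that $F^\circ=N^\circ+F^\perp$ for all faces $F$. Let $F$ be a face at which amenability fails. Take
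\[
X=F^\perp,\qquad f(x)=\tfrac12\|x\|^2,\qquad g(x)=x,\qquad\bar\lambda=0 .
\]
Then $\ker A=\spn F$ and $\Lambda=F$. By homogeneity, the error bound of Proposition \ref{Pcalm}(a) would give the amenability inequality for $F$. So $M_{\bar x}$ is not calm. On the other hand, for $\lambda\in F$, niceness gives $\cN_F(\lambda)=F^\circ\cap\lambda^\perp=\cN_N(\lambda)+F^\perp$. Taking polars gives $\cT_F(\lambda)=\cT_N(\lambda)\cap\spn F=D(\lambda)$, an identity due to Roshchina and Tun\c cel \cite{RT}. By Theorem \ref{T1}, every run with bounded penalties converges Q-linearly, although calmness fails.
\end{example}

\section{Conclusion}

Under SOSC and with large bounded penalties, the speed of a run of PALM or ALM is decided by the angle between its error and the stalling directions. For semidefinite and second-order cone constraints, this leaves no rate between Q-linear and $k^{-1/2}$. For the same constraints, calmness of the multiplier mapping cannot be weakened in the known Q-linear convergence theorems, even if one gives up uniform constants and discards a null set of starting points.

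We have not determined the exact order of a general slow run. The density bound is proved for bounded penalties and at relative interior multipliers. Whether it has an analogue for rapidly increasing penalties remains open.

\end{document}
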